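\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,times}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\defn}[1]{\textbf{\emph{#1}}}
\newcommand{\busy}{\operatorname{busy}}

\begin{document}

\title{Out of Step, Ahead of Time\\ \Large Trading Makespan for Attempts in Acknowledgement-Based Backoff on a Batch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A batch of $n$ packets contends for a channel, $n$ is unknown, and each packet learns only whether its own attempts succeed. We determine the trade-off between makespan and attempts per packet over all algorithms in this model. For nondecreasing $f\geq 2$ with $f(n^2)=O(f(n))$, makespan $O(nf(n))$ is achievable with high probability using $\lg n\lg\lg n/\lg(f(n)\lg f(n))$ attempts. Any algorithm with makespan at most $nf(n)$ for all large $n$ needs as many, up to an additive constant in the denominator. In particular, linear makespan costs $\Theta(\lg n\lg\lg n)$ attempts. With the roughly $\lg n$ attempts of binary exponential backoff, the best makespan that can be guaranteed for all $n$ is $\Theta(n\lg n/\lg\lg n)$. Among windowed algorithms it is $\Theta(n\lg n)$, so binary exponential backoff is optimal in that class for its budget.
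\end{abstract}

\section{Introduction}

A backoff algorithm spends two resources. One is time on the shared channel. The other is the energy that devices use on transmissions, most of which collide. For a batch of packets, the first cost has been well understood since the work of Bender et al.~\cite{BFHKL}, and Zhou, Calvert, and Young~\cite{ZCY} revisited the main upper bounds by counting singleton bins with Chernoff bounds. They suggested that such elementary tools should give lower bounds for the same algorithms.

Here, we use elementary tools to prove lower bounds for \emph{every} algorithm in their model, and we give a new algorithm that matches them. Together, these results determine how much energy it costs to be fast.\medskip

\noindent{\bf Formal Model.} The \defn{slots} are numbered $1,2,\dots$, and a \defn{batch} of $n$ packets is present at slot $1$. A packet that sends in a slot makes an \defn{attempt}. The attempt \defn{succeeds} if no other packet sends in that slot, and then the packet leaves. The \defn{makespan} is the slot in which the last packet succeeds.

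All algorithms in this paper are \defn{acknowledgement-based}. The packets run the same program with private random bits, they know the slot number, they do not know $n$, and they observe only the outcomes of their own attempts. A packet that is still present has seen nothing but failures. Its random bits therefore determine a \defn{schedule} $s\subseteq\{1,2,\dots\}$, the set of slots in which it sends until it succeeds. Thus, an algorithm is an arbitrary distribution on schedules, from which the packets draw independently.

An algorithm is \defn{windowed} if it partitions time into a fixed sequence of intervals, called \defn{windows}, and a schedule has one independent, uniformly random slot in each. We write $\lg$ for the base-$2$ logarithm.\medskip

\noindent{\bf Background.} The classical algorithms are windowed. \textsc{Binary Exponential Backoff} (BEB)~\cite{MB} doubles its window each time. It has makespan $\Theta(n\lg n)$~\cite{BFHKL}, and so makes at most $\lg n+O(\lg\lg n)$ attempts per packet. \textsc{Log-Log Backoff} has makespan $\Theta(n\lg\lg n/\lg\lg\lg n)$~\cite{BFHKL} and makes $\Theta(\lg n\lg\lg n)$ attempts.

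\textsc{Sawtooth Backoff} (STB)~\cite{GL,GT} executes a \defn{run} of shrinking windows for each doubling guess of $n$. It has makespan $O(n)$ and makes $\Theta(\lg^2 n)$ attempts. Truncating the runs~\cite{BKPY} lowers this to $O(\lg n\lg\lg n)$.\footnote{The survey~\cite{survey} lists $O(\lg n)$ attempts for STB. That is the cost of one run. When $n$ is unknown, the earlier runs must be paid for too, and Corollary~\ref{cor:main} rules out $O(\lg n)$ attempts in total.}\medskip

\noindent{\bf Our Goal.} Each of these improvements on BEB makes asymptotically more attempts than BEB does. We ask whether this is necessary: \emph{for a given number of attempts per packet, what is the best possible makespan?}\medskip

\noindent{\bf Benefits of Our Approach.} A general algorithm need not have windows. Its attempts may be correlated in any way, and different packets may follow very different schedules. This freedom turns out to help, so a lower bound cannot assume it away. We avoid tracking the execution over time. Instead, we insert packets in groups and track the set of slots in which someone sends. Each group then gives an ordinary balls-into-bins experiment, whatever the algorithm.

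\subsection{Our Results}

A \defn{slowdown} is a nondecreasing function $f:[2,\infty)\to[2,\infty)$. It is \defn{moderate} if $f(n^2)=O(f(n))$, which implies $f(n)\leq\lg^c n$ for some constant $c$ and all large $n$. The makespan of each algorithm above is $\Theta(nf(n))$ for a moderate $f$. Our theorems hold for all sufficiently large $n$.

\begin{theorem}\label{thm:upper}
For every moderate slowdown $f$, there is an algorithm such that, with probability at least $1-1/n$, the makespan is $O(nf(n))$ and the number of attempts of every packet is at most
\[
\frac{\lg n\,\lg\lg n}{\lg f(n)+\lg\lg f(n)}.
\]
\end{theorem}

Our lower bounds ask for very little reliability. Say that an algorithm \defn{meets the deadline} $nf(n)$ if, for every sufficiently large $n$, its makespan is at most $nf(n)$ with probability at least $e^{-\sqrt n}$.

\begin{theorem}\label{thm:lower}
Let $f$ be a slowdown with $f(n)\leq \lg^c n$ for all large $n$. If an algorithm meets the deadline $nf(n)$, then with probability at least $1-e^{-\sqrt n}$, the average number of attempts per packet is at least
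\[
\frac{\lg n\,\lg\lg n}{\lg f(n)+\lg\lg f(n)+C},
\]
where $C$ depends only on the constant $c$.
\end{theorem}

Adding a constant to the denominator amounts to multiplying $f$ by a constant. So the two theorems determine the best makespan for a given budget up to a constant factor, even though it depends exponentially on the reciprocal of the budget. Windowed algorithms have a different trade-off.

\begin{theorem}\label{thm:windowed}
Theorems~\ref{thm:upper} and~\ref{thm:lower} both hold for the class of windowed algorithms, with the term $\lg\lg f(n)$ deleted from the denominators.
\end{theorem}

\begin{corollary}\label{cor:main}
The following hold for every constant $a>0$.
\begin{itemize}
\item For makespan $O(n)$ with high probability for all large $n$, $\Theta(\lg n\lg\lg n)$ attempts per packet are necessary and sufficient.
\item With probability $1-1/n$, makespan $O(n\lg^{1/a}n/\lg\lg n)$ is achievable using at most $a\lg n$ attempts per packet. Conversely, suppose that for all large $n$ an algorithm averages at most $a\lg n+O(\lg n/\lg\lg n)$ attempts with probability at least $1/2$. Then, for infinitely many $n$, its makespan is $\Omega(n\lg^{1/a}n/\lg\lg n)$ with probability at least $1-e^{-\sqrt n}$.
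\item For windowed algorithms, both parts of the previous item hold with makespan $n\lg^{1/a}n$.
\end{itemize}
\end{corollary}

Taking $a=1$, no windowed algorithm with the budget of BEB improves on its makespan guarantee by more than a constant factor, whether or not its windows are monotonic. A general algorithm can gain a factor of $\Theta(\lg\lg n)$, and no more.

Finally, for makespans up to quadratic, we determine the number of attempts up to a constant factor.

\begin{theorem}\label{thm:large}
Let $f$ be a slowdown such that $f(n)\leq n$ and $\lg f(n)/\lg n$ is nonincreasing. Put
\[
g_j=\frac{2^j}{\lg f(2^{2^j})},\qquad S(n)=\sum_{0\leq j\leq\lg\lg n}g_j\lg(2g_j).
\]
There is a windowed algorithm with makespan $O(nf(n))$ and $O(S(n))$ attempts per packet, with probability at least $1-1/n$. Every algorithm that meets the deadline $nf(n)$ averages $\Omega(S(n))$ attempts per packet, with probability at least $1-e^{-\sqrt n}$.
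\end{theorem}

For example, makespan $n^{1+\epsilon}$ costs $\Theta(\lg\lg n)$ attempts for each fixed $0<\epsilon\leq1$.

\subsection{Related Work}

\noindent{\bf Backoff Algorithms.} The closest work is that of Bender et al.~\cite{BFHKL}. They show that multiplying the window by a constant $r$ gives makespan $\Theta(n\lg^{\lg r}n)$, which is the windowed bound of Corollary~\ref{cor:main} with $a=1/\lg r$. Their lower bounds for a batch concern particular algorithms and the class of monotonic windowed algorithms. The upper bound for linear makespan is also known, by truncated STB~\cite{BKPY,survey}.

There is an easy $\Omega(\lg n)$ lower bound on attempts for linear makespan, since many packets must send between slots $m/2$ and $O(m)$ for each possible batch size $m$. We are not aware of an earlier superlogarithmic bound for a single batch on an undisturbed channel.

Packets that can listen may use far less energy. With collision detection, $O(\log(\log^* n))$ expected channel accesses suffice for constant throughput~\cite{BKPY}; see also~\cite{CKPWZ,BFGKY}. Trade-offs and lower bounds are known when an adversary controls arrivals or jams the channel~\cite{CJZ,JZ,Cai}, and for deterministic algorithms~\cite{DKS}.\medskip

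\noindent{\bf Balls-into-Bins \& Other Tools.} Doubly exponential decay underlies many lower bounds for parallel allocation~\cite{ACMR,MPR}. Our insertion of packets in groups of halving size follows the lower bound of Azar et al.~\cite{ABKU} for multiple-choice allocation, for which V\"ocking~\cite{V} treats dependent choices. Lemma~\ref{lem:cover} is a form of concentration of the missing mass~\cite{MO}, and Lemma~\ref{lem:record} is a discrete form of the rising sun lemma~\cite{R}. Our algorithm combines truncated STB with the random offset used in geometric search~\cite{KRT}.

\section{Analysis of Busy Slots}

\subsection{Preliminaries}

We use the following standard bounds of Chernoff and Hoeffding (see~\cite{MU}).

\begin{fact}\label{fact}
Let $X$ be a sum of $N$ independent random variables with values in $[0,1]$, and let $\mu=E[X]$. Then
(i) $\Pr[X\leq\mu/2]\leq e^{-\mu/8}$;
(ii) $\Pr[X\geq z]\leq2^{-z}$ for $z\geq6\mu$; and
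(iii) $\Pr[X\geq\mu+z]$ and $\Pr[X\leq\mu-z]$ are each at most $e^{-2z^2/N}$ for $z\geq 0$.
\end{fact}

Let $Q$ be a set of packets with fixed schedules. Write $\busy(Q)$ for the set of slots in which at least one packet sends when $Q$ is executed by itself.

\begin{lemma}\label{lem:mono}
Let $Q\subseteq Q'$. A packet that is present after slot $t$ in the execution of $Q$ is also present after slot $t$ in the execution of $Q'$. Hence $\busy(Q)\subseteq\busy(Q')$, and no packet of $Q'\setminus Q$ succeeds in a slot of $\busy(Q)$.
\end{lemma}
\begin{proof}
We use induction on $t$. A packet that survives slot $t$ in $Q$ either does not send in that slot, or collides there with another packet of $Q$. By the induction hypothesis, the same happens in $Q'$. It follows that every attempt made in the execution of $Q$ is also made in that of $Q'$, which gives the other two claims.
\end{proof}

\subsection{Negative Correlation and Bounding Occupied Bins}

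The next lemma allows the bins to have arbitrary probabilities. Its proof applies the negative correlation called Property~1 in~\cite{ZCY} to the empty bins, and uses it only for their upper tail.

\begin{lemma}\label{lem:cover}
Each of $N$ independent balls lands in bin $t$ with probability $w_t$, and is discarded with probability $1-\sum_tw_t$. Suppose there are at most $B$ bins, $\sum_tw_t\geq q>0$, and $Nq\leq B$. Let $H$ be the sum of $w_t$ over the occupied bins. Then
\[
\Pr\left[H<\frac{Nq^2}{6B}\right]\leq\exp\left(-\frac{N^2q^2}{6B}\right).
\]
\end{lemma}
\begin{proof}
Let $y_t=Nw_t$, and let $X_t$ indicate that bin $t$ is empty. For any set $U$ of bins,
\[
E\Big[\prod_{t\in U}X_t\Big]=\Big(1-\sum_{t\in U}w_t\Big)^N\leq\prod_{t\in U}e^{-y_t}.
\]
We have $e^{-NH}=\prod_t\big(e^{-y_t}+(1-e^{-y_t})X_t\big)$. All coefficients in the expansion of this product are nonnegative, so
\[
E[e^{-NH}]\leq\prod_te^{-y_t}(2-e^{-y_t})=\exp\Big(-\sum_t\eta(y_t)\Big),
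\quad\text{where }\eta(y)=y-\ln(2-e^{-y}).
\]
Here $\eta(0)=0$ and $\eta'(y)=1-1/(2e^y-1)$, so $\eta$ is increasing and convex. Therefore $\sum_t\eta(y_t)\geq B\,\eta(Nq/B)$. For $0\leq y\leq1$,
\[
\eta(y)=-\ln\big(1-(1-e^{-y})^2\big)\geq(1-e^{-y})^2\geq y^2/3.
\]
Thus $E[e^{-NH}]\leq\exp(-N^2q^2/(3B))$, and Markov's inequality completes the proof.
\end{proof}

\section{Bounding Remaining Packets}

Fix positive integers $k$, $P$, and $v$ such that
\begin{equation}\label{eq:cond}
2^{k+3}\,(7+P/k)\leq v.
\end{equation}
Since $2^{k+1}\geq k$, this implies $P+k\leq v/4$. Put $\tau=2^{v-P}$. We call a schedule $s$ \defn{thin at} $v$, with parameters $k$ and $P$, if
\begin{equation}\label{eq:thin}
\big|s\cap(2^{v-d},2^v]\big|\leq 1+\frac{kd}{P}\qquad\text{for } d=0,1,\dots,P.
\end{equation}
Looking backwards from slot $2^v$, a thin schedule is about as sparse as exponential backoff with ratio $2^{P/k}$, or sparser. Nothing is assumed about its attempts up to slot $\tau$.\medskip

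\noindent{\bf Intuition for Our Approach.} Suppose that several times $\tau$ packets have thin schedules. The first $\tau$ slots cannot serve most of them. After that, each attempt at best roughly squares the fraction that remains, and by (\ref{eq:cond}) there are too few attempts to finish. So a fast algorithm must rarely produce a schedule that is thin at $v$. In Section~\ref{sec:count}, we show that a schedule with few attempts is thin at many values of $v$.

\begin{lemma}\label{lem:survive}
Suppose that $7\tau$ packets draw their schedules independently from a distribution $\nu$ on schedules thin at $v$. Whatever other packets are present, the probability that all packets succeed by slot $2^v$ is at most $(k+3)\exp(-2^{v/2})$.
\end{lemma}
\begin{proof}
List the slots of $s\cap[1,2^v]$ from last to first as $t_0(s),t_1(s),\dots$, and pad the list with zeros. We regard $0$ as a dummy slot that is always busy. Let $r=2^{P/k}$. For thin $s$, we claim that
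\begin{equation}\label{eq:env}
t_j(s)\leq\tau\ \text{ for } j>k,\qquad t_{k-i}(s)\leq2\tau r^i\ \text{ for } 0\leq i\leq k.
\end{equation}
The first bound is (\ref{eq:thin}) with $d=P$. For $1\leq j\leq k$, take $d=\lceil jP/k\rceil-1$. The right side of (\ref{eq:thin}) is then less than $j+1$, so $t_j(s)\leq2^{v-d}\leq2\tau r^{k-j}$. Finally, $t_0(s)\leq 2^v=\tau r^k$.

We insert the packets in stages, revealing each schedule as it is inserted. At any point, ``busy'' refers to the execution of the packets inserted so far. By Lemma~\ref{lem:mono}, busy slots stay busy, and it suffices to find one packet that is present after slot $2^v$ in one of these executions.\medskip

\noindent{\bf Opening Stage.} Insert $4\tau$ packets one at a time. Call a schedule \emph{covered} if all its slots in $[1,\tau]$ are busy. A new packet that is not covered fails until it reaches its first slot that is not busy, and it makes that slot busy. Hence at most $\tau$ packets are uncovered when they are inserted.

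Let $Y_j=1$ if, just before the $j$th insertion, either the covered schedules have $\nu$-measure at least $1/2$, or the $j$th schedule is uncovered. Otherwise let $Y_j=0$. Given the past, $Y_j=1$ with probability at least $1/2$. The covered measure never decreases, so if it ends below $1/2$, then $\sum_jY_j\leq\tau$. By comparison with a binomial and Fact~\ref{fact}(iii), this has probability at most $e^{-\tau/2}$.\medskip

\noindent{\bf Stages $i=0,\dots,k$.} In stage $i$, insert $N_i=\tau/2^i$ packets. For $0\leq i\leq k+1$, let $\mathcal S_i$ be the set of thin schedules $s$ for which all slots $t_j(s)$ with $j>k-i$ are busy once the stages before $i$ are complete. Define
\[
B_i=3\tau r^i,\qquad q_0=\frac12,\qquad q_{i+1}=\frac{N_iq_i^2}{6B_i}=\frac{q_i^2}{18(2r)^i}.
\]
We show inductively that $\nu(\mathcal S_i)\geq q_i$, except with small probability. The opening stage and (\ref{eq:env}) give this for $i=0$.

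Condition on the stages before $i$, which determine $\mathcal S_i$, and suppose $\nu(\mathcal S_i)\geq q_i$. Treat a new packet with schedule $s\in\mathcal S_i$ as a ball in bin $t_{k-i}(s)$, and discard the other balls. Bin $t$ has probability
\[
w_t=\nu\{s\in\mathcal S_i: t_{k-i}(s)=t\},
\]
and by (\ref{eq:env}) there are at most $2\tau r^i+1\leq B_i$ bins. By Lemma~\ref{lem:mono}, a packet in bin $t\geq1$ fails in all of its attempts before slot $t$, so it sends in slot $t$. Every occupied bin is therefore busy at the end of the stage, and $\nu(\mathcal S_{i+1})$ is at least the total probability of the occupied bins. Since $N_iq_i\leq B_i$, Lemma~\ref{lem:cover} gives $\nu(\mathcal S_{i+1})\geq q_{i+1}$ with error probability at most $\exp(-N_iq_{i+1})$.\medskip

\noindent{\bf Closing Stage.} Insert $\tau$ more packets. With error probability at most $\exp(-\tau q_{k+1})$, one of them has its schedule in $\mathcal S_{k+1}$. All its slots up to $2^v$ are already busy, so it does not succeed by slot $2^v$.\medskip

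We have used at most $4\tau+2\tau+\tau$ packets. Unrolling the recurrence for $q_i$ gives
\[
\frac{\lg(1/q_i)}{2^i}\leq1+\sum_{j\geq0}\frac{\lg18+j\lg(2r)}{2^{j+1}}=1+\lg 18+\lg(2r)\leq7+\frac Pk.
\]
By (\ref{eq:cond}), $q_i\geq2^{-v/4}$ for all $i\leq k+1$. Also, $\tau/2$ and every $N_i$ are at least $2^{v-P-k}\geq2^{3v/4}$. So each of the $k+3$ error probabilities is at most $\exp(-2^{v/2})$.
\end{proof}

\begin{corollary}\label{cor:rare}
Assume (\ref{eq:cond}), let $2\leq\lambda\leq2^v$, and let $m=\lfloor2^v/\lambda\rfloor$. Suppose an algorithm finishes a batch of $m$ packets within $\lambda m$ slots with probability at least $e^{-\sqrt m}$. Then its schedule is thin at $v$ with probability at most $28\lambda2^{-P}$.
\end{corollary}
\begin{proof}
Suppose not. Since $m\geq2^v/(2\lambda)$, the expected number of thin schedules in the batch is at least $14\tau$. By Fact~\ref{fact}(i), there are at least $7\tau$, except with probability at most $e^{-\tau}$. Given which packets have thin schedules, those schedules are independent and identically distributed. By Lemma~\ref{lem:survive}, the batch finishes by slot $2^v\geq\lambda m$ with probability at most $(k+4)\exp(-2^{v/2})$. This is less than $e^{-\sqrt m}$, because $m\leq2^{v-1}$, and (\ref{eq:cond}) gives $v\geq112$ and $k\leq v$.
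\end{proof}

\section{Counting Arguments}\label{sec:count}

We now turn the rarity of thin schedules into a bound on attempts. The first lemma is deterministic.

\begin{lemma}\label{lem:record}
Let $1\leq P\leq\alpha<\beta$ be integers, and let $k(\alpha+1)\leq\dots\leq k(\beta)$ be positive integers. For a set $s$ of slots, call an integer $v\in(\alpha,\beta]$ \defn{light} if
\[
\big|s\cap(2^{v-d},2^v]\big|\leq\frac{k(v)\,d}{P}\qquad\text{for }d=0,1,\dots,P.
\]
Then
\[
\big|s\cap(2^{\alpha-P},2^\beta]\big|\ \geq\ Z(s):=\sum_{\substack{\alpha<v\leq\beta\\ v\text{ not light}}}\frac{k(v)}P.
\]
\end{lemma}
\begin{proof}
For integers $y$ with $\alpha-P\leq y\leq\beta$, define the deficit
\[
\Delta(y)=\sum_{\alpha<u\leq y}\frac{k(u)}P-\big|s\cap(2^{\alpha-P},2^y]\big|.
\]
The maximum of $\Delta$ over $y\leq\alpha$ is $0$. Call $v>\alpha$ a \emph{record} if $\Delta(v)$ exceeds all earlier values. The running maximum grows only at records, and at a record $v$ it grows by at most $k(v)/P$.

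If $v$ is a record and $0\leq d\leq P$, then $\Delta(v)\geq\Delta(v-d)$. Since $k(\cdot)$ is nondecreasing, this gives $|s\cap(2^{v-d},2^v]|\leq k(v)d/P$. So every record is light, and $\Delta(\beta)\leq\sum_{v\text{ light}}k(v)/P$. Rearranging gives the claim.
\end{proof}

If $v$ is light for $s$, then $s$ is thin at $v$ with parameters $k(v)$ and $P$. The additive $1$ in (\ref{eq:thin}) is needed only for windowed algorithms. Next, we check that early scheduled attempts are nearly all made.

\begin{lemma}\label{lem:made}
Suppose a function $Z$ satisfies $0\leq Z(s)\leq z$ and $Z(s)\leq|s\cap[1,n/\lg n]|$ for every schedule $s$ of an algorithm. For large $n$, with probability at least $1-e^{-\sqrt n}$, a batch of $n$ packets averages at least $E[Z]-2z/\lg n$ attempts.
\end{lemma}
\begin{proof}
At most $n/\lg n$ packets succeed by slot $n/\lg n$, and each other packet makes at least $Z(s)$ attempts. So the average number of attempts is at least the average of $Z$ over the batch, minus $z/\lg n$. By Fact~\ref{fact}(iii), the average of $Z$ is below $E[Z]-z/\lg n$ with probability at most $\exp(-2n/\lg^2n)$.
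\end{proof}

\section{Bounding Makespan and Attempts}

Throughout this section, $L=\lg n$.

\subsection{Describing the Backoff Algorithms}

\textsc{Staggered Sawtooth} has two integer-valued parameters: a nondecreasing \defn{period} $P(v)\geq1$, and a \defn{margin} $h(v)$ with $1\leq h(v)\leq v$. For integers $v\geq6$, \defn{epoch} $v$ consists of the slots in $(2^v,2^{v+1}]$. Let $\Phi(v)=\sum_{u=6}^{v-1}1/P(u)$. Each packet does the following until it succeeds.
\begin{enumerate}
\item It chooses an offset $\theta$ uniformly from $[0,1)$, once. It is \defn{awake} in epoch $v$ if $[\Phi(v),\Phi(v+1))$ contains a point of $\theta+\mathbb Z$.
\item If it is awake in epoch $v$, then it takes part in that epoch's run. The run starts with the epoch and has $\lceil\lg(v/h(v))\rceil+3$ windows, of sizes $2^{v-1},2^{v-2},\dots$. The packet sends in one uniformly random slot of each.
\end{enumerate}
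A packet is awake in epoch $v$ with probability $1/P(v)$. Over consecutive epochs for which $\sum1/P(v)=\sigma$, it is awake at least $\lfloor\sigma\rfloor$ times and at most $\sigma+1$ times.

\textsc{Aligned Sawtooth} is the same, except that every packet uses $\theta=0$, and each maximal stretch of unused slots becomes one more window. This is a windowed algorithm, and the extra windows cost one attempt per run.

The difference between the two is the load on a run. In the aligned version, a run must accommodate all $n$ packets. In the staggered version, it must accommodate only about $n/P(v)$ of them, so runs begin to succeed about $\lg P(v)$ epochs sooner. This accounts for the term $\lg\lg f(n)$.

\subsection{Analysis of the Algorithms}

\begin{lemma}\label{lem:run}
For large $v$, if at most $2^{v-6-h(v)}$ packets take part in the run of epoch $v$, then all of them succeed with probability at least $1-2^{-2v}$.
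\end{lemma}
\begin{proof}
Place $m\leq w$ packets in a window of $w$ slots, one at a time. Each lands on an occupied slot with conditional probability at most $m/w$, and the number of packets that fail is at most twice the number of such landings. By comparison with a binomial and Fact~\ref{fact}(ii), at most $\max\{12m^2/w,\,6v\}$ packets fail, with error probability at most $2^{-3v}$.

Let $h=h(v)$ and $I=\lceil\lg(v/h)\rceil$. For $i\geq0$, let $m_i$ be the number of packets that enter the window of size $w_i=2^{v-1-i}$, and put $\ell_i=2^{-h2^i}/24$. Then $m_0\leq\ell_0w_0$ and $12\ell_i^2w_i=\ell_{i+1}w_{i+1}$. Since $m_i$ never increases, induction gives $m_i\leq\max\{\ell_iw_i,\,6v\}$ for all $i\leq I$, with error probability at most $I2^{-3v}$. As $\ell_Iw_I<1$, we obtain $m_I\leq6v$.

Each of the last three windows has at least $2^v/(16v)$ slots. By a union bound over pairs, each has a collision with conditional probability at most $288v^32^{-v}$. A packet remains only if all three do. The total error is at most $I2^{-3v}+(288v^32^{-v})^3\leq2^{-2v}$.
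\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\psi(n)=\lg f(n)+\lg\lg f(n)\geq1$. We use \textsc{Staggered Sawtooth} with $h(v)=1$ and $P(v)=\lceil\psi(2^v)\rceil+c_0$, where the integer $c_0\geq0$ is chosen below. This formula defines $P(v)$ for all real $v\geq1$. Since $f$ is moderate, $P(2v)\leq P(v)+\kappa$ for a constant $\kappa$ that does not depend on $c_0$. Put $P^*=P(2L)$, and note that $P^*=O(\lg L)$.\medskip

\noindent{\bf Makespan.} Let $v_0$ be the first epoch with $2^{v_0}P(v_0)\geq2^{10}n$, and let $v_1=v_0+P^*$. For large $n$, we have $L/2+1\leq v_0\leq L+11$ and $v_1\leq2L$. Hence $\sum_{v_0\leq v<v_1}1/P(v)\geq1$, and every packet is awake in one of these epochs.

For $v\geq v_0$, the expected number of packets whose offsets select epoch $v$ is $n/P(v)\leq2^{v-10}$. By Fact~\ref{fact}(ii), this number exceeds $2^{v-7}$ with probability at most $2^{-2^{v-7}}$. Otherwise, Lemma~\ref{lem:run} applies. Since $2^{v_0}\geq n/P^*$, the errors over all $v\geq v_0$ sum to less than $1/n$. So with probability at least $1-1/n$, the makespan is at most
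\[
2^{v_1}<\frac{2^{11}n\,2^{P^*}}{P(v_0-1)}=O(nf(n)).
\]
The last step uses $2^{P^*}=O(f(n)\lg f(n))$ and $P(v_0-1)\geq\max\{1,P^*-2\kappa\}=\Omega(\lg f(n))$.\medskip

\noindent{\bf Attempts.} If $2L/2^{j+1}<v\leq2L/2^j$, then $d=P^*-P(v)$ is at most $\kappa(j+1)$. Since $P^*/P(v)\leq 1+d$,
\[
\frac1{P(v)}=\frac1{P^*}+\frac{d}{P^*P(v)}\leq\frac1{P^*}+\frac{d(d+1)}{(P^*)^2}.
\]
Summing over $v$, a packet is awake in at most $1+v_1/P^*+O(L/(P^*)^2)$ epochs before $v_1$. Each costs at most $\lg L+5$ attempts. Using $v_1=L+O(\lg L)$ and $P^*=O(\lg L)$, the total is at most
\[
\frac{L\lg L}{P^*}\left(1+\frac{c_1}{P^*}\right)
\]
for a constant $c_1$. Here $c_0$ affects how large $n$ must be, but it does not affect $c_1$. Choose $c_0\geq c_1$. The total is then at most $L\lg L/(P^*-c_1)\leq L\lg L/\psi(n)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:windowed}]
Use \textsc{Aligned Sawtooth} with the same parameters, but with $\psi(n)=\lg f(n)$. Put $v_0=\lceil L\rceil+7$ and $v_1=v_0+P^*$. The packets are awake in some epoch in $[v_0,v_1)$, and Lemma~\ref{lem:run} applies to the whole batch there. The makespan is at most $2^{v_1}=O(nf(n))$ with probability at least $1-1/n$. The count of attempts is unchanged, except that each run costs at most $\lg L+6$.
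\end{proof}

\subsection{Analysis of Arbitrary Algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\lambda=f(n)$ and $F=\lg\lambda\geq1$, and choose
\[
P=\lceil F+\lg F\rceil+6,\qquad\alpha=\lceil\sqrt L\,\rceil,\qquad\beta=\lfloor L-\lg L\rfloor,\qquad k(v)=\lfloor\lg v\rfloor-c_2,
\]
where $c_2=\lceil\lg(8(7+27c))\rceil$. We have $P\leq9F\leq9c\lg L$. For large $n$ and $\alpha<v\leq\beta$, we also have $k(v)\geq(\lg L)/3$. Thus $P/k(v)\leq27c$, and (\ref{eq:cond}) holds for $k(v)$, $P$, and $v$.

For these $v$, the batch size $m=\lfloor2^v/\lambda\rfloor$ is at most $n$, so $f(m)\leq\lambda$. It is also at least $\lfloor2^{\sqrt L}/L^c\rfloor$, which tends to infinity. Since the algorithm meets its deadline, Corollary~\ref{cor:rare} shows that $v$ is light for a random schedule with probability at most $28\lambda2^{-P}\leq1/(2F)$.

Let $Z$ be the function in Lemma~\ref{lem:record}. It is bounded by
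\begin{equation}\label{eq:z}
z=\sum_{\alpha<v\leq\beta}\frac{k(v)}P=\frac{L\lg L-O(L)}P,
\end{equation}
and $E[Z]\geq(1-1/(2F))z$. Since $2^\beta\leq n/L$, Lemma~\ref{lem:made} applies. With probability at least $1-e^{-\sqrt n}$, the average number of attempts is at least
\[
\frac{L\lg L}{P}\left(1-\frac1{2F}\right)\left(1-O\Big(\frac1{\lg L}\Big)\right).
\]
Finally, $P/(1-1/(2F))\leq P(1+1/F)\leq P+9$ and $P=O(\lg L)$. So this bound is at least $L\lg L/(P+O(1))$, where the constant depends only on $c$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:windowed}]
Keep the choices above, except that now $P=\lceil F\rceil+5$. Again $P\leq 9F$, so (\ref{eq:cond}) holds. By Corollary~\ref{cor:rare}, for each $v\in(\alpha,\beta]$, a schedule is thin at $v$ with probability at most $7/8$.

Let $\mathcal E$ be the set of last slots of the windows. An interval $J$ meets at most $1+|\mathcal E\cap J|$ windows. If some $v$ were light for $\mathcal E$, then \emph{every} schedule would be thin at $v$. So no $v$ is light for $\mathcal E$, and Lemma~\ref{lem:record} shows that at least $z$ windows end by slot $2^\beta$, with $z$ as in (\ref{eq:z}). Lemma~\ref{lem:made}, with the constant function $Z=z$, gives the bound $L\lg L/(F+O(1))$.
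\end{proof}

\noindent{\bf Shared Randomness.} Suppose the packets also share a random string, and every large batch of size $m$ finishes within $mf(m)$ slots with probability at least $1-1/m$. For each such $m$, the success probability given the string is below $1/2$ with probability at most $2/m$. The two proofs above use only the sizes $m=\lfloor2^v/\lambda\rfloor$ with $\alpha<v\leq\beta$, whose reciprocals sum to $o(1)$. Conditioning on the string, both lower bounds therefore still hold with probability $1-o(1)$.

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For the first item, take $f$ constant in Theorems~\ref{thm:upper} and~\ref{thm:lower}.

For the second, take a moderate slowdown that equals $\gamma L^{1/a}/\lg L$ for large $n$, where $\gamma>0$ is a constant. Then
\[
\lg f(n)+\lg\lg f(n)=\frac{\lg L}a+\lg\frac\gamma a+o(1).
\]
With $\gamma=2a$, Theorem~\ref{thm:upper} uses at most $aL$ attempts. In the other direction, the constant $C$ of Theorem~\ref{thm:lower} does not depend on $\gamma$. Given any constant $D>0$, a small enough $\gamma$ makes its lower bound at least
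\[
\frac{L\lg L}{(\lg L)/a-D}\geq aL+\frac{a^2DL}{\lg L}.
\]
For large $D$, this exceeds the budget, so the algorithm does not meet the deadline $nf(n)$. By definition, there are then infinitely many $n$ for which it finishes within $nf(n)$ slots with probability below $e^{-\sqrt n}$.

The third item follows in the same way from Theorem~\ref{thm:windowed}, with $f(n)=\gamma L^{1/a}$, taking $\gamma=1$ for the upper bound.
\end{proof}

\subsection{Analysis for Larger Slowdowns}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Write $\varphi(v)=\lg f(2^v)$ and $G_j=g_j\lg(2g_j)$. The hypotheses give $1\leq g_j\leq g_{j+1}\leq2g_j$, and so $G_j\leq G_{j+1}\leq4G_j$. Hence, for large $n$, adding or removing a constant number of terms at the ends of $S(n)$ changes it by at most a constant factor.\medskip

\noindent{\bf Upper Bound.} Use \textsc{Aligned Sawtooth} with $P(v)=h(v)=\lceil\varphi(v)/6\rceil$. Put $P^*=P(3L)\leq\varphi(L)/2+1$, $v_0=\lceil L\rceil+6+P^*$, and $v_1=v_0+P^*$. Then $v_1\leq L+\varphi(L)+9\leq3L$. The packets are awake in some epoch in $[v_0,v_1)$, and Lemma~\ref{lem:run} applies to the whole batch there. So the makespan is at most $2^{v_1}\leq2^9nf(n)$ with probability at least $1-1/n$.

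Among the epochs $2^j\leq v<2^{j+1}$, the packets are awake in at most $1+6g_j$, and each of these costs at most $\lg(12g_j)+5$ attempts. The sum over $j\leq\lg(3L)$ is $O(S(n))$.\medskip

\noindent{\bf Lower Bound.} Let $j_0\leq j\leq\lg L-2$ for a large constant $j_0$, and put $V=2^j$. We define a function $Z_j$ and a number $z_j=\Omega(G_j)$ such that
\[
0\leq Z_j(s)\leq z_j,\qquad Z_j(s)\leq\big|s\cap(2^{V/2},2^{2V}]\big|,\qquad E[Z_j]\geq z_j/2.
\]

First suppose $g_j\geq2^{11}$. Take $\lambda=f(2^{2V})$, $P=\lceil\lg\lambda\rceil+6$, and $k=\lfloor\lg g_j\rfloor-10$. Then $7\leq P\leq9V/g_j\leq V/2$, and $2^{k+3}(7+P/k)\leq2^{k+4}P\leq V$. So (\ref{eq:cond}) holds for $V<v\leq2V$. The batch sizes $\lfloor 2^v/\lambda\rfloor$ lie between $2^{V/2}$ and $2^{2V}$, so by Corollary~\ref{cor:rare}, each such $v$ is light with probability less than $1/2$. Let $Z_j$ be the function of Lemma~\ref{lem:record} with $\alpha=V$, $\beta=2V$, and $k(v)=k$. Then $z_j=kV/P\geq kg_j/9=\Omega(G_j)$.

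Now suppose $g_j<2^{11}$. Let $z_j=1$, and let $Z_j(s)$ indicate that $s$ meets $(2^{V/2},2^{2V}]$. A batch of $m=2^V$ packets can finish by slot $mf(m)\leq2^{2V}$ only if at least $m-\sqrt m$ of its schedules have $Z_j=1$. If $E[Z_j]<1/2$, then by Fact~\ref{fact}(iii) this has probability less than $e^{-\sqrt m}$, contrary to the deadline.

Each slot lies in at most two of the intervals $(2^{V/2},2^{2V}]$, and all of them end by slot $\sqrt n$. Applying Lemma~\ref{lem:made} to $Z=\frac12\sum_jZ_j$ gives the bound $\Omega(S(n))$.
\end{proof}

\section{Summary and Future Work}

For a batch of unknown size and a moderate slowdown, we have determined the trade-off between makespan and attempts, both for windowed algorithms and for all acknowledgement-based algorithms. Truncated STB has the optimal order of attempts for linear makespan. BEB has the optimal order of makespan among windowed algorithms with its budget, and staggering the packets gains a further factor of $\Theta(\lg\lg n)$.

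Several questions remain. First, for makespan $Kn$ with $K$ a large constant, our results put the coefficient of $\lg n\lg\lg n$ at $1/(\lg K+\lg\lg K\pm O(1))$, and its exact value is open. Second, Lemma~\ref{lem:mono} can fail once packets listen to the channel, and it would be interesting to know how little listening suffices to break the lower bound. Third, we do not know the corresponding trade-off when packets arrive over time.

\begin{thebibliography}{99}\small

\bibitem{BFHKL} M.~A. Bender, M.~Farach-Colton, S.~He, B.~C. Kuszmaul, C.~E. Leiserson, Adversarial contention resolution for simple channels, in: SPAA, 2005, pp. 325--332.

\bibitem{ZCY} Q.~M. Zhou, A.~Calvert, M.~Young, Singletons for simpletons: Revisiting windowed backoff with Chernoff bounds, arXiv:1908.10388.

\bibitem{MB} R.~M. Metcalfe, D.~R. Boggs, Ethernet: Distributed packet switching for local computer networks, Communications of the ACM 19~(7) (1976) 395--404.

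\bibitem{GL} R.~I. Greenberg, C.~E. Leiserson, Randomized routing on fat-trees, in: FOCS, 1985, pp. 241--249.

\bibitem{GT} M.~Ger\'eb-Graus, T.~Tsantilas, Efficient optical communication in parallel computers, in: SPAA, 1992, pp. 41--48.

\bibitem{BKPY} M.~A. Bender, T.~Kopelowitz, S.~Pettie, M.~Young, Contention resolution with log-logstar channel accesses, in: STOC, 2016, pp. 499--508.

\bibitem{survey} I.~Banicescu, T.~Chakraborty, S.~Gilbert, M.~Young, A survey on adversarial contention resolution, arXiv:2403.03876.

\bibitem{CKPWZ} Y.-J. Chang, T.~Kopelowitz, S.~Pettie, R.~Wang, W.~Zhan, Exponential separations in the energy complexity of leader election, in: STOC, 2017, pp. 771--783.

\bibitem{BFGKY} M.~A. Bender, J.~T. Fineman, S.~Gilbert, J.~Kuszmaul, M.~Young, Fully energy-efficient randomized backoff: Slow feedback loops yield fast contention resolution, arXiv:2302.07751.

\bibitem{CJZ} H.~Chen, Y.~Jiang, C.~Zheng, Tight trade-off in contention resolution without collision detection, arXiv:2102.09716.

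\bibitem{JZ} Y.~Jiang, C.~Zheng, Robust and optimal contention resolution without collision detection, in: SPAA, 2022, pp. 107--118.

\bibitem{Cai} Z.~Cai, K.~Chen, S.~Du, T.~Kopelowitz, S.~Pettie, B.~Plosk, Contention resolution, with and without a global clock, arXiv:2602.12070.

\bibitem{DKS} G.~De~Marco, D.~R. Kowalski, G.~Stachowiak, Deterministic contention resolution without collision detection: Throughput vs energy, in: ICDCS, 2021, pp. 1009--1019.

\bibitem{ACMR} M.~Adler, S.~Chakrabarti, M.~Mitzenmacher, L.~Rasmussen, Parallel randomized load balancing, Random Structures \& Algorithms 13~(2) (1998) 159--188.

\bibitem{MPR} P.~D. MacKenzie, C.~G. Plaxton, R.~Rajaraman, On contention resolution protocols and associated probabilistic phenomena, Journal of the ACM 45~(2) (1998) 324--378.

\bibitem{ABKU} Y.~Azar, A.~Z. Broder, A.~R. Karlin, E.~Upfal, Balanced allocations, SIAM Journal on Computing 29~(1) (1999) 180--200.

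\bibitem{V} B.~V\"ocking, How asymmetry helps load balancing, Journal of the ACM 50~(4) (2003) 568--589.

\bibitem{MO} D.~McAllester, L.~Ortiz, Concentration inequalities for the missing mass and for histogram rule error, Journal of Machine Learning Research 4 (2003) 895--911.

\bibitem{R} F.~Riesz, Sur un th\'eor\`eme de maximum de MM. Hardy et Littlewood, Journal of the London Mathematical Society 7 (1932) 10--13.

\bibitem{KRT} M.-Y. Kao, J.~H. Reif, S.~R. Tate, Searching in an unknown environment: An optimal randomized algorithm for the cow-path problem, Information and Computation 131~(1) (1996) 63--79.

\bibitem{MU} M.~Mitzenmacher, E.~Upfal, Probability and Computing, 2nd Edition, Cambridge University Press, 2017.

\end{thebibliography}

\end{document}
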